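\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Finite-time Convergent Gossiping via Kraft's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a gossip step, two nodes meet and one or both of them adopt the midpoint of their two values. For networks in which any two nodes may meet, Shi, Li, Johansson and Johansson determined when such steps can produce exact agreement from every initial value, and at what cost. If both nodes must update, the number $n$ of nodes has to be a power of two; for any other $n$, almost no initial value can be brought to agreement. If one-sided steps are also allowed, every $n=2^m+r$ with $0\le r<2^m$ is feasible. The least number of node updates is $mn+2r$, and for $r=0$ it is attained without one-sided steps. We give a short, self-contained proof of these results. The numbers of updates made by the individual nodes satisfy Kraft's inequality, and the lower bound follows by summing $2^d\ge 1+d$ over the nodes. One rule for merging two groups of nodes attains the bound in both models. We also reprove, using a single initial state, that quantum gossiping with equal-weight swaps cannot symmetrize all states of $n\ge3$ qubits in finite time.
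\end{abstract}

\noindent{\bf Keywords.} Gossip algorithms, Finite-time consensus, Kraft's inequality, Quantum networks

\section{Introduction}

\subsection{Motivation and Related Work}

Pairwise averaging is among the simplest ways for a network to reach agreement. It is usually judged by how fast the disagreement decays, but one may also ask for the disagreement to vanish after finitely many steps. This has been studied as a scheduling problem \cite{KoShi}, as a matrix factorization problem \cite{KoGao}, and for products of stochastic matrices with positive diagonals \cite{HSJ}.

For gossiping with weights $1/2$, the question was settled by Shi, Li, Johansson and Johansson \cite{SLJJ,MTNS}. The symmetric case, in which both nodes update, has been revisited since. Chatterjee, Diaconis, Sly and Zhang \cite[Propositions 2.13 and 2.14]{CDSZ} proved the power-of-two criterion for random repeated averages. Krapivsky and Plakhov \cite{KP} proved the criterion, and found the optimal number of steps, for initial values in general position.

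The harder result of \cite{SLJJ} is the exact cost $mn+2r$ in the asymmetric case, for which we know of no later proof. Its lower bound rests on an optimization over all decompositions of $1$ into $n$ dyadic fractions \cite[Lemma 2 and Appendix C]{SLJJ}. That problem is solved by choosing a minimizer with the smallest possible denominators, and then finding its shape through a parity argument and three exchange operations.

In this paper we show that no minimizer has to be found. The update counts of the nodes obey the same constraint as the word lengths of a binary prefix code, namely Kraft's inequality \cite{Kraft}, and one linear estimate turns that constraint into the sharp bound. The comparison with codes also explains the answer, since $mn+2r$ is the classical minimum external path length of a binary tree with $n$ leaves \cite[Section 5.3.1]{Knuth}. These works are cited for credit only; the proofs below use no outside result.

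\subsection{Model}

We work in the model of \cite{SLJJ}. The nodes are $\mathrm V=\{1,\dots,n\}$, and node $i$ holds a real number $x_i(k)$ at time $k=0,1,\dots$. Any two nodes may interact. In a \emph{symmetric step}, nodes $i$ and $j$ both adopt the value $(x_i+x_j)/2$. In a \emph{one-sided step}, only node $i$ does. The corresponding matrices are
\[
I-\tfrac12(e_i-e_j)(e_i-e_j)^T
\qquad\text{and}\qquad
I-\tfrac12 e_i(e_i-e_j)^T,
\]
where $i=j$ is allowed and gives an idle step. A gossip algorithm is a fixed sequence $P_0,P_1,\dots$ of such matrices, acting by
\[
x(t)=\Psi_t\,x(0),\qquad \Psi_t:=P_{t-1}\cdots P_0,\qquad \Psi_0:=I.
\]
A \emph{symmetric} algorithm uses only symmetric steps. An \emph{asymmetric} algorithm may use steps of both kinds, so it includes the symmetric algorithm as a special case.

\begin{definition}
An algorithm \emph{converges in finite time from} $x\in\mathbb R^n$ if $\Psi_t x\in\operatorname{span}\{\mathbf 1\}$ for some $t$. It \emph{converges globally in finite time} if it does so from every $x\in\mathbb R^n$.
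\end{definition}

All the matrices above are stochastic, so agreement persists once it is reached. Taking $x=e_1,\dots,e_n$, we see that global convergence holds exactly when some $\Psi_t$ has all its rows equal. For a stochastic matrix this is the same as having rank one.

\begin{definition}
Node $i$ is \emph{updated} at step $k$ if $[P_k]_{ii}=1/2$; otherwise $[P_k]_{ii}=1$. An algorithm \emph{converges globally with $N$ node updates} if, for some $t$, the rows of $\Psi_t$ are equal and steps $0,\dots,t-1$ contain $N$ updates in total.
\end{definition}

Thus a non-idle step costs two updates if it is symmetric and one if it is one-sided. This is the count used in \cite{SLJJ}, where it is written as $\sum_{k<t}\|I-P_k\|_1$ with the entrywise norm.

\subsection{Main Results}

We give a simpler proof of the following two theorems, which are Theorems 1 and 2 of \cite{SLJJ}.

\begin{theorem}\label{thm:sym}
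Global finite-time convergence can be achieved by a symmetric gossip algorithm if and only if $n$ is a power of two. More precisely:

(i) If $n=2^m$ with $m\ge0$, the least number of node updates with which a symmetric algorithm converges globally is $mn$.

(ii) If $n$ is not a power of two, the set of initial values from which some symmetric algorithm converges in finite time is a countable union of linear subspaces of dimension at most $n-1$. In particular, it has Lebesgue measure zero.
\end{theorem}

\begin{theorem}\label{thm:asym}
Let $n=2^m+r$ with integers $m\ge0$ and $0\le r<2^m$. Then global finite-time convergence can be achieved by an asymmetric gossip algorithm, and the least number of node updates with which this can be done is $mn+2r$.
\end{theorem}

One lower bound and one construction serve for both Theorem \ref{thm:asym} and Theorem \ref{thm:sym}(i). They also identify the limit of every optimal algorithm, and all the feasible ways of sharing the updates among the nodes (Section \ref{sec:discussion}).

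\subsection{Application: Quantum Gossip Algorithms}

Quantum gossiping is due to Mazzarella, Sarlette and Ticozzi \cite{MST}. The state of $n$ qubits is a density operator $\rho$, that is, a positive semidefinite operator of trace one on $(\mathbb C^2)^{\otimes n}$. For a permutation $\pi$ of $\mathrm V$, let $U_\pi$ be the unitary operator that moves the $i$th tensor factor to position $\pi(i)$. In the equal-weight version treated in \cite{SLJJ}, an algorithm is a sequence of transpositions $\tau_0,\tau_1,\dots$ (idle steps being allowed), acting by
\begin{equation}\label{eq:quantum}
\rho(k+1)=\tfrac12\rho(k)+\tfrac12U_{\tau_k}\rho(k)U_{\tau_k}^\dagger .
\end{equation}
Its goal is \emph{full symmetrization}: to reach the state $\frac1{n!}\sum_\pi U_\pi\rho(0)U_\pi^\dagger$, which is invariant under all permutations of the qubits. This takes no step for $n=1$ and one step for $n=2$. The remaining cases form Theorem 3 of \cite{SLJJ}, which we also reprove.

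\begin{theorem}\label{thm:quantum}
For $n\ge3$, no algorithm of the form \eqref{eq:quantum} reaches full symmetrization in finite time from every initial density operator.
\end{theorem}

\subsection{Paper Organization}

Section \ref{sec:sym} proves the impossibility statements of Theorem \ref{thm:sym}. Section \ref{sec:asym} gives the lower bound and then the construction, which prove Theorem \ref{thm:asym} and the rest of Theorem \ref{thm:sym}. Section \ref{sec:quantum} proves Theorem \ref{thm:quantum}, and Section \ref{sec:conclusions} concludes.

\subsection*{Notation and Terminology}

We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, $\mathbf 1$ for the all-one vector, $I$ for the identity matrix, and $[M]_{ij}$ for the entries of a matrix $M$. A square matrix is \emph{stochastic} if its entries are nonnegative and each row sums to one. Numbered statements in cited papers refer to their arXiv versions.

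\section{Symmetric Gossip Algorithms}\label{sec:sym}

In this section $n$ is not a power of two. We exhibit one initial value from which agreement is impossible, and deduce the same for almost all initial values.

\subsection{Critical Number of Nodes}\label{sec:critical}

Let $\Psi$ be a product of $t\ge0$ symmetric steps. Each step preserves the sum of the values, and twice its matrix has integer entries. Hence $2^t\Psi e_1$ is a vector of $n$ integers with sum $2^t$. Since $n$ does not divide $2^t$, these integers are not all equal. So no symmetric algorithm converges in finite time from $e_1$.

\subsection{Almost All Initial Values}

The set in Theorem \ref{thm:sym}(ii) is the union of the linear subspaces
\[
\big\{x\in\mathbb R^n:\ \Psi x\in\operatorname{span}\{\mathbf 1\}\big\}
\]
over the countably many finite products $\Psi$ of symmetric steps. None of these subspaces contains $e_1$, so each has dimension at most $n-1$ and measure zero. This proves Theorem \ref{thm:sym}(ii), and with it the necessity of the power-of-two condition. \qed

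\begin{remark}
We claim no new idea in this section. The divisibility obstruction is that of \cite{SLJJ,CDSZ,KP}, and the initial value $e_1$, shifted to have mean zero, is the one used in \cite{CDSZ}. The subspaces appear in the proof of the all-or-nothing lemma \cite[Lemma 1 and Appendix A]{SLJJ}. Noting that they all miss $e_1$ replaces the rank and kernel estimates made there.
\end{remark}

\section{Asymmetric Gossiping}\label{sec:asym}

Throughout this section, $n=2^m+r$ with $0\le r<2^m$.

\subsection{Complexity}

\begin{lemma}\label{lem:lower}
If a symmetric or asymmetric algorithm converges globally with $N$ node updates, then $N\ge mn+2r$.
\end{lemma}

\begin{proof}
Let $\Psi=P_{t-1}\cdots P_0$ have equal rows, and let node $i$ be updated $s_i$ times in these steps, so that $N=\sum_i s_i$. The entry $[\Psi]_{ii}$ is a sum of nonnegative terms, one of which is $\prod_{k<t}[P_k]_{ii}=2^{-s_i}$. Since the rows of $\Psi$ are equal, its trace is a row sum. This gives Kraft's inequality:
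\begin{equation}\label{eq:kraft}
\sum_{i=1}^n2^{-s_i}\ \le\ \sum_{i=1}^n[\Psi]_{ii}\ =\ 1 .
\end{equation}
Every integer $d$ satisfies $2^d\ge1+d$: for $d\ge0$ this follows from the binomial theorem, and for $d<0$ the right-hand side is not positive. Taking $d=m+1-s_i$ and summing over $i$, we obtain
\begin{equation}\label{eq:sum}
2^{m+1}\ \ge\ \sum_{i=1}^n2^{\,m+1-s_i}\ \ge\ \sum_{i=1}^n(m+2-s_i)\ =\ (m+2)n-N .
\end{equation}
Therefore $N\ge mn+2(n-2^m)=mn+2r$.
\end{proof}

\begin{remark}
The estimate $[\Psi]_{ii}\ge2^{-s_i}$ and the use of the trace come from \cite[Section 3.1]{SLJJ}. That proof goes on to study the diagonal entries as dyadic fractions. We discard the entries and keep only the integers $s_i$, after which line \eqref{eq:sum} does the work of \cite[Lemma 2 and Appendix C]{SLJJ}.
\end{remark}

\subsection{Existence}

Call a nonempty set of nodes a \emph{group} at a given time if its members then hold a common value, whatever the initial value was.

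\begin{lemma}\label{lem:merge}
Two disjoint groups can be merged into one by updating each of their nodes exactly once, and no other node. If they have the same size, symmetric steps suffice.
\end{lemma}

\begin{proof}
Let the groups be $A$ and $B$, with values $a$ and $b$ and with $|A|\le|B|$. First let $|B|-|A|$ nodes of $B$ each update by a one-sided step with a node of $A$. This leaves $A$ unchanged. Then match the other nodes of $B$ with the nodes of $A$, and perform a symmetric step on each pair. Every node of $A\cup B$ now holds $(a+b)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asym} and Theorem \ref{thm:sym}(i)]
Start with $n$ groups of one node each. Merge $r$ disjoint pairs of them, which costs $2r$ updates and leaves $2^m$ groups. Then perform $m$ rounds, in each of which the groups are paired off arbitrarily and each pair is merged. A round costs $n$ updates and halves the number of groups. So $\mathrm V$ is a single group after $mn+2r$ updates, and all later steps can be idle. If $r=0$, the groups in any one round have the same size, so the algorithm is symmetric. By Lemma \ref{lem:lower}, the cost is optimal in both cases.
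\end{proof}

Together with Section \ref{sec:sym}, this completes the proof of Theorems \ref{thm:sym} and \ref{thm:asym}.

\begin{remark}
For $r=0$ this is the familiar doubling scheme, which \cite{SLJJ} traces to \cite{FZ} and to the fast Fourier transform. The plan of forming $r$ pairs and then running $m$ rounds is that of \cite[Algorithm 2]{SLJJ}. Because Lemma \ref{lem:merge} applies to groups of any sizes, the binary labels and the families of matrices that specify that algorithm are not needed.
\end{remark}

\subsection{Discussion}\label{sec:discussion}

We record two consequences of the argument. Neither is needed for the main theorems.

First, suppose that $N=mn+2r$. Then equality holds throughout \eqref{eq:kraft} and \eqref{eq:sum}. Since $2^d=1+d$ only for $d\in\{0,1\}$, exactly $2r$ nodes are updated $m+1$ times and the others $m$ times. Moreover $[\Psi]_{ii}=2^{-s_i}$ for all $i$, so the agreed value is $\sum_i2^{-s_i}x_i(0)$. The weights found in \cite[Remark 4]{SLJJ} for one algorithm are therefore shared by all optimal algorithms, up to relabelling the nodes.

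Second, Kraft's inequality is the only restriction on how the work is divided.

\begin{proposition}\label{prop:budget}
Let $b_1,\dots,b_n$ be nonnegative integers. An asymmetric algorithm can converge globally while updating each node $i$ at most $b_i$ times if and only if $\sum_i2^{-b_i}\le1$.
\end{proposition}

\begin{proof}
Necessity follows from \eqref{eq:kraft}. For sufficiency we imitate the bottom-up construction of a code tree \cite{Huffman}. We maintain a partition of $\mathrm V$ into groups $G$, with integer labels $\ell_G\ge0$, such that each node of $G$ has at least $\ell_G$ updates left and $\sum_G2^{-\ell_G}\le1$. Initially the groups are the singletons, with labels $b_i$.

While there are at least two groups, let $A$ and $B$ have the two largest labels, with $\ell_A\ge\ell_B=:\ell$. The sum $\sigma=\sum_{G\ne A}2^{-\ell_G}$ is a positive integer multiple of $2^{-\ell}$ and is less than $1$. Hence $\ell\ge1$ and $\sigma+2^{-\ell}\le1$. Merge $A$ and $B$ by Lemma \ref{lem:merge}, and give their union the label $\ell-1$. The new sum over all groups is $\sigma+2^{-\ell}$, so the conditions are preserved. After $n-1$ merges one group remains.
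\end{proof}

\section{Application: Quantum Gossip Algorithms}\label{sec:quantum}

We repeat the argument of Section \ref{sec:critical}, with pairs of nodes in place of nodes.

\begin{proof}[Proof of Theorem \ref{thm:quantum}]
For a two-element set $A\subseteq\mathrm V$, let $\Pi_A$ be the orthogonal projection onto the computational basis vector with ones in the positions of $A$ and zeros elsewhere. These $\binom n2$ density operators are linearly independent, and $U_\pi\Pi_AU_\pi^\dagger=\Pi_{\pi(A)}$. Take $\rho(0)=\Pi_{\{1,2\}}$. By \eqref{eq:quantum} and induction on $t$,
\[
2^t\rho(t)=\sum_Ac_A\Pi_A
\]
for some integers $c_A$ with sum $2^t$. If $\rho(t)$ is invariant under all permutations, the $c_A$ are equal, so $\binom n2$ divides $2^t$. But for $n\ge3$, the odd one of the numbers $n-1$ and $n$ is at least $3$ and divides $\binom n2$. Hence no algorithm symmetrizes $\rho(0)$ in finite time.
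\end{proof}

\begin{remark}
The idea of using a binomial coefficient that is not a power of two is from \cite[Section 4]{SLJJ}. There it is applied to off-diagonal entries of $\rho$, after an analysis of the components of a graph on $4^n$ vertices, and further steps are needed to return to density operators. Working on the diagonal avoids both tasks. It also gives one explicit product state, $|110\cdots0\rangle$, on which every algorithm of the form \eqref{eq:quantum} fails.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For gossiping with weights $1/2$ and unrestricted interactions, the three theorems of \cite{SLJJ} follow from a divisibility test, Kraft's inequality, and a rule for merging two groups. In the asymmetric model, the feasible update budgets are exactly the word lengths of binary prefix codes. We have not revisited the auxiliary propositions of \cite{SLJJ} on uniqueness for four nodes and on reduced quantum states. Inequality \eqref{eq:kraft} remains valid when interactions are confined to the edges of a graph, whereas the merging rule may then be unavailable. It would be interesting to know for which graphs the bound $mn+2r$ is still attained.

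\end{document}
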